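# Classification Reversal of Weighted Rule Ensembles Is Fixed-Parameter Tractable on Most Noisy Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

The classification reversal problem asks for a smallest set of binary features whose modification changes the decision of a weighted rule ensemble. In the worst case, under standard hypotheses, essentially nothing beats trying all sets of at most $k$ features. We show that independent noise in the observation removes this obstacle for every ensemble, whatever the number, lengths and weights of its rules.

We give a deterministic algorithm that always lists all inclusion-minimal reversals of size at most $k$. Fix an ensemble of size $L$, and let the features of the observation be independent, each taking either value with probability at least $\rho$. For constant $\rho,\delta>0$, the algorithm takes $2^{2^{O(k)}}L^{1.01}$ steps with probability at least $1-\delta$. The doubly exponential dependence on $k$ is necessary for this listing task.

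The analysis rests on a new structure theorem, which we derive from the recently proved Gotsman–Linial bound. For fixed $k$, on the Hamming ball of radius $k$ around most points, a polynomial of degree $d$ in $n$ binary variables depends on only $\mathrm{poly}(d,\log n)$ of them, up to a small relative error.

## 1 Introduction

Let $X_1,\dots,X_n$ be binary features and write $[n]=\{1,\dots,n\}$. An *observation* is a vector $x\in\{0,1\}^n$. For $S\subseteq[n]$, the observation $x^S$ is obtained by switching the features in $S$. We abbreviate $x^{\{i\}}$ to $x^i$.

A *rule* $r$ is a conjunction of tests $X_i=v_i$, one for each $i$ in a possibly empty set $I(r)\subseteq[n]$. We put $r(x)=1$ if $x$ passes all these tests and $r(x)=0$ otherwise. A *weighted rule ensemble* $F=(R,w)$ gives each rule $r\in R$ a class $\operatorname{sign}(r)\in\{-1,+1\}$ and a real weight $w(r)\ge0$. Its score and its decision are

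$$\Delta(x)=\sum_{r\in R}w(r)\operatorname{sign}(r)\,r(x),\qquad F(x)=\operatorname{sign}\Delta(x)\in\{-1,0,+1\}.\tag{1}$$

Its *size* is $L=n+\sum_{r\in R}(1+|I(r)|)$, which we assume is at least 2. Two-class random forests, boosted trees, decision lists and LAD classifiers on binary features all have this form.

A *reversal* of $x$ is a set $S$ with $F(x^S)\ne F(x)$. Bonates and Morais Neto (2014) posed the problem of finding a smallest one and showed it to be $\mathcal{NP}$-hard. They nevertheless enumerated the small reversals of an observation for a random forest. They proposed doing so for genomic data, ranking features by their presence in small reversals, and reversing several observations at once.

These proposals depend on whether reversals of small size $k$ can be found when $n$ is too large for $n^k$ steps. We shall prove that they can, for every ensemble, on most noisy observations.

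Section 2 states the main theorem and Section 3 reviews related work. Section 4 proves the structure theorem, from which Section 5 derives the algorithm. Section 6 treats variants of the problem, Section 7 gives lower bounds, and Section 8 concludes.

## 2 Classification Reversal under Noise

Some assumption is needed. Given a graph on $[n]$, create for each vertex a negative rule of weight 1 that tests $X_i=1$ on its closed neighborhood. Add an empty positive rule of weight $1/2$. The reversals of $(1,\dots,1)$ are then the dominating sets. Under the Strong Exponential Time Hypothesis, time $O(n^{k-\varepsilon})$ is therefore impossible for every $k\ge3$ and $\varepsilon>0$ (Pătraşcu and Williams 2010).

This example needs an exactly specified observation, whereas measured data contain errors. In the spirit of smoothed analysis (Spielman and Teng 2004), we leave the ensemble arbitrary and make an assumption only about the observation.

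For $0<\rho\le1/2$, a distribution $\mu$ on $\{0,1\}^n$ is *$\rho$-smooth* if its coordinates are independent and its marginals satisfy $\mu_i(0),\mu_i(1)\ge\rho$. An example is any fixed observation in which each feature is misread independently with probability $\rho$. The algorithm receives the measured observation $x$ and must solve the problem for $x$ exactly.

A set $K\subseteq[n]$ is a *$k$-kernel* of $F$ at $x$ if

$$F(x^S)=F(x^{S\cap K})\qquad\text{whenever }|S|\le k.\tag{2}$$

A kernel is a complete list of candidate biomarkers for $x$: no other feature affects the outcome of any intervention on at most $k$ features. In particular, it contains every inclusion-minimal reversal of size at most $k$.

**Theorem 2.1** *There are an absolute constant $C$ and a deterministic algorithm with the following properties.*

1. *Given any $F$, $x$ and $k\ge1$, it outputs a $k$-kernel $K$ and all inclusion-minimal reversals of size at most $k$.*
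2. *Fix $F$, $k$, a $\rho$-smooth distribution $\mu$ and $\delta\in(0,1)$, and put $\Lambda=(\log_2L)/(\rho\delta)$. With probability at least $1-\delta$ over $x\sim\mu$, we have $|K|\le\Lambda^{C^k}$ and the algorithm takes at most $L\,\Lambda^{C^k}$ steps.*

An arithmetic operation on weights counts as one step. For integer weights, the numbers computed have only $O(k+\log L)$ more bits than the largest weight. The algorithm is not given $\mu$, $\rho$ or $\delta$.

For constant $\rho$ and $\delta$, the inequality $(\ln L)^a\le(100a)^aL^{0.01}$ bounds the running time by $2^{2^{O(k)}}L^{1.01}$. Moreover, the time is $L^{1+o(1)}$ for all $k\le c\log\log L$, where $c>0$ is an absolute constant. Theorem 7.1 shows that the output can have superpolynomial length for some $k=O(\log\log L)$, so this range is optimal up to the constant.

## 3 Review of Previous Work

Reversals are now usually called counterfactual or contrastive explanations. Exact methods for tree ensembles mostly use integer programming, constraint programming or satisfiability solvers (Cui et al. 2015; Kantchelian, Tygar, and Joseph 2016; Khouna et al. 2026). For the worst-case complexity of such explanations, see Barceló et al. (2020), Bassan et al. (2025), and Artelt, Olsen, and Tierney (2026).

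The closest algorithmic work is that of Ordyniak et al. (2024). They show that reversal is W[1]-hard in $k$ even for majority votes of trees of constant size. Their algorithm for the parameter $k$ alone tries all $O(n^k)$ sets, and their fixed-parameter algorithms also restrict the number of voters or the rankwidth of the model. Blanc et al. (2022) find optimal counterfactuals efficiently for monotone models of small sensitivity. Theorem 2.1 requires none of these restrictions on the ensemble.

The closest structural results concern polynomial threshold functions. They include the regularity lemma of Diakonikolas et al. (2010b), the restriction lemma of Kabanets, Kane, and Lu (2017), and a tail bound of Chang et al. (2026). The last states that, in degree $d$, a uniform point has at least $m$ single-feature reversals with probability $O(m^{-1/2}(\log m)^{K_d})$, where $K_d$ depends only on $d$.

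That bound is sharper than ours for fixed $d$ and $k=1$. However, general ensembles require $d$ of order $\log L$, so we need polynomial dependence on $d$. Also, for $k>1$ the first modification is chosen after seeing $x$. It can lead to an exceptional point, about which estimates for random points say nothing. Controlling these intermediate points is the main task of Section 4.

Our one substantial external tool is the asymptotic Gotsman–Linial bound.

**Theorem 3.1 (OpenAI 2026)** *Let $q$ be a real polynomial of degree at most $d$ on $\{0,1\}^N$, and let $f$ be the indicator of $q\ge0$. For independent uniform $z\in\{0,1\}^N$ and $b\in[N]$,*
$$\Pr[f(z)\ne f(z^b)]\le 8d/\sqrt N.$$

We also borrow four techniques:

- Angles are measured by random hyperplanes, as in Goemans and Williamson (1995).
- The passage from single changes to noise is due to Peres (2004). Diakonikolas et al. (2010a) applied it to polynomials.
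- Comparing a polynomial with its derivatives in relative terms follows Kane (2014).
- The second-moment calculation in Lemma 4.5 is of the kind used for the spread lemma by Mossel et al. (2022).

## 4 Structure of a Polynomial near a Random Observation

In this section we prove the following theorem.

**Theorem 4.1** *Let $p$ be a real polynomial of degree at most $d$ on $\{0,1\}^n$, let $\mu$ be $\rho$-smooth, let $k\ge1$ and let $0<\eta\le1$. Let $M$ be an integer with*

$$M\ge\max\{1000,\ 2^{k+2},\ d,\ k\log_2(n+1),\ 1/\rho,\ 3/\eta\}.\tag{3}$$

*With probability at least $1-1/M$ over $x\sim\mu$, there is a set $J\subseteq[n]$, depending on $x$, such that $|J|\le M^{200^k}$ and*

$$|p(x^S)-p(x^{S\cap J})|\le\eta\,|p(x^{S\cap J})|\qquad\text{whenever }|S|\le k.\tag{4}$$

The error in (4) is relative to the value after the modification, however small that value is. This is what will allow exact answers without a margin assumption.

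The proof has three steps. First we show that slight noise rarely changes a polynomial by much in relative terms. Then we find a few sets, called cores, such that every significant modification contains one, and we show that switching a core rarely leads into a prescribed rare set. Finally we use this last property to repeat the argument at the modified point.

### Relative stability

A vector-valued polynomial has degree at most $d$ if all its coordinates do. Norms without a subscript are Euclidean. We write $\angle(u,v)\in[0,\pi]$ for the angle between nonzero vectors, and we put

$$D(u,v)=\frac{\|u-v\|}{\sqrt{2(\|u\|^2+\|v\|^2)}},\qquad D(0,0)=0.$$

Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the diagonal $\{(u,u)\}$. Then $D(u,v)=\|\Pi(u,v)\|/\|(u,v)\|\le1$.

**Lemma 4.2** *Let $Q:\{0,1\}^N\to\mathbb R^m$ have degree at most $d$, and let $z$ and $b$ be independent and uniform.*

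*(a) If $Q$ has no zero, then $\mathbb E\,\angle(Q(z),Q(z^b))\le8\pi d/\sqrt N$.*

*(b) In all cases, $\mathbb E\,D(Q(z),Q(z^b))\le13\,d^{3/2}N^{-1/6}$.*

**Proof** For a standard Gaussian vector $g$, the numbers $\langle g,u\rangle$ and $\langle g,v\rangle$ have different signs with probability $\angle(u,v)/\pi$. Applying Theorem 3.1 to $\langle g,Q\rangle$ and averaging over $g$ gives (a).

For (b), fix $N$ and let $D_d$ be the supremum of the expectation over all $m$ and all $Q$ of degree at most $d$. Since $D_0=0$, it suffices to prove, for $d\ge1$, that

$$D_d\le D_{d-1}+13\sqrt d\,N^{-1/6}.\tag{5}$$

We may assume that $Q$ has no zero, by appending a constant coordinate and letting it tend to 0.

Let $s=\lfloor N^{1/6}\rfloor$, and draw $a_1,\dots,a_s\in[N]$ uniformly and independently of each other and of $(z,b)$. Let $\partial_aQ$ be the value of $Q$ with coordinate $a$ set to 1 minus its value with that coordinate set to 0. The polynomial $Q'=(\partial_{a_1}Q,\dots,\partial_{a_s}Q)$ has degree at most $d-1$. Put $W(z)=(Q(z),Q(z^b))$ and

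$$\xi=D(Q(z),Q(z^b)),\qquad \xi'=D(Q'(z),Q'(z^b)),\qquad \varphi=\sum_{j=1}^s\angle(W(z),W(z^{a_j})).$$

Then $\mathbb E\xi'\le D_{d-1}$. Part (a), applied to $W$ for each fixed $b$, gives $\mathbb E\varphi\le8\pi dN^{-1/3}$.

Let $G$ be the event that $b\notin\{a_1,\dots,a_s\}$ and
$$\|Q(z^b)-Q(z)\|\le\max_j\|Q(z^{a_j})-Q(z)\|.$$
Since $b,a_1,\dots,a_s$ are exchangeable, $G$ fails with probability at most $s/N+1/(s+1)\le2N^{-1/6}$.

We claim that $\xi-\xi'\le2\sqrt\varphi$ on $G$. Fix an outcome in $G$ with $\xi>0$, and scale $Q$ so that $\|W(z)\|=1$. Write

$$u_j=W(z^{a_j})-W(z)=\lambda_jW(z)+e_j,\qquad e_j\perp W(z),$$

and put $t=(\sum_j\|u_j\|^2)^{1/2}$ and $e=(\sum_j\|e_j\|^2)^{1/2}$. The definition of $G$ gives $t\ge\|Q(z^b)-Q(z)\|\ge\xi$. Since $e_j$ is also the component of $W(z^{a_j})$ orthogonal to $W(z)$, and $\|W(z^{a_j})\|\le1+t$, we have $e\le(1+t)\varphi$.

Because $a_j\ne b$, we have $u_j=\pm(\partial_{a_j}Q(z),\partial_{a_j}Q(z^b))$. Hence

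$$t\xi'=\Big(\sum_j\|\Pi u_j\|^2\Big)^{1/2}\ge\|\lambda\|\xi-e\ge(t-e)\xi-e\ge t\xi-2e.$$

It follows that $\xi-\xi'\le2(1+1/t)\varphi\le4\varphi/\xi$. Also $\xi-\xi'\le\xi$, and the geometric mean of the two bounds proves the claim.

Taking expectations gives $\mathbb E\xi\le D_{d-1}+(2+2\sqrt{8\pi d})N^{-1/6}$, which implies (5). ∎

For an integer $N\ge2$, an *$N$-pair* is a random pair $(x,x')$ defined as follows. The pairs $(x_i,x_i')$ are independent, both entries have law $\mu_i$, and each of the outcomes $(0,1)$ and $(1,0)$ has probability $\varepsilon=\rho/N$.

Given $x'$, coordinate $i$ of $x$ differs from $x_i'$ with probability $\varepsilon/\mu_i(x_i')\in[\varepsilon,1/2]$. The conditional law $\nu$ of $x$ is therefore a product distribution with

$$\nu_i(0),\ \nu_i(1)\ge\varepsilon\qquad\text{for all }i.\tag{6}$$

**Lemma 4.3** *Let $(x,x')$ be an $N$-pair.*

*(a) If $Q:\{0,1\}^n\to\mathbb R^m$ has degree at most $d$ and no zero, then $\mathbb E\,\angle(Q(x),Q(x'))\le8\pi d/\sqrt N$.*

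*(b) If $p$ has degree at most $d$ and $0<\theta\le1$, then*
$$\Pr\big[|p(x)-p(x')|>\theta|p(x')|\big]\le52\,d^{3/2}N^{-1/6}/\theta.$$

**Proof** Choose the coordinates of a map $\Phi:\{0,1\}^N\to\{0,1\}^n$ independently. For $a\in\{0,1\}$, coordinate $i$ is the constant $a$ with probability $\mu_i(a)-\rho$. With the remaining probability $2\rho$, it is a uniformly chosen one of the $2N$ functions $z_j$ and $1-z_j$.

For every $z$ and $b$, the pair $(\Phi(z),\Phi(z^b))$ is an $N$-pair. Composition with $\Phi$ does not raise degrees, so both bounds of Lemma 4.2 hold for $N$-pairs. This proves (a).

If $|u-v|>\theta|v|$, then $2(u^2+v^2)\le10(u-v)^2/\theta^2$, so $D(u,v)\ge\theta/4$. Markov's inequality now gives (b). ∎

### Heavy sets and cores

We now assume that $p$ has no zero. This assumption is removed at the end of the section. Put $\theta=\eta/3$. A set $T$ with $|T|\le k$ is *heavy at $x$* if

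$$|p(x^T)-p(x)|>\theta|p(x)|.$$

Heaviness does not depend on $M$. The next construction does, and it applies to any integer $M$ satisfying (3).

**Definition 4.4 (Selection and Cores)** Give the sets of size at most $k$ the weights

$$\omega_x(\emptyset)=(\theta p(x))^{2M},\qquad\omega_x(T)=(p(x^T)-p(x))^{2M}\quad(T\ne\emptyset).$$

For $Y\subseteq[n]$, let $\pi_x^Y$ be the probability distribution proportional to $\omega_x$ on the subsets of $Y$ of size at most $k$. Let $Y$ contain each feature independently with probability $\alpha=M^{-43}$, and put

$$\pi_x=\mathbb E_Y\,\pi_x^Y,\qquad\sigma_x(V)=\sum_{T\supseteq V}\pi_x(T).$$

A nonempty set $V$ is a *core at $x$* if $\sigma_x(V)\ge M^{-44|V|}$.

For fixed $Y$, the weights are the squared coordinates of a vector-valued polynomial that has degree at most $dM\le M^2$ and no zero. Unit vectors satisfy $\sum_T|u_T^2-v_T^2|\le\|u-v\|\,\|u+v\|\le2\angle(u,v)$. Applying Lemma 4.3(a) and averaging over $Y$, we obtain for every $N$-pair

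$$\mathbb E\,\|\pi_x-\pi_{x'}\|_1\le M^3/\sqrt N.\tag{7}$$

**Lemma 4.5** *If $x\sim\mu$ and $T\sim\pi_x$, then $\Pr[T\ne\emptyset]\le5M^{-2}$.*

**Proof** A nonempty set $T$ with $|p(x^T)-p(x)|\le\frac\theta2|p(x)|$ has weight at most $4^{-M}\omega_x(\emptyset)$. There are at most $(n+1)^k\le2^M$ such sets, so their total probability is at most $2^{-M}\le M^{-2}$. It remains to bound the probability of

$$|p(x^T)-p(x)|>\tfrac\theta2|p(x)|.\tag{8}$$

Let $(x,x')$ be an $N$-pair with $N=M^{36}$, so that $\varepsilon\ge M^{-37}$. Draw $T$ from $\pi_{x'}$ instead, independently of $x$ given $x'$. By (7), this changes the probability of (8) by at most $M^{-2}$.

Fix $x'$. Let $\nu$ and $\bar\nu$ be the conditional laws of $x$ and $x^T$, so that $\bar\nu(y)=\mathbb E_T\,\nu(y^T)$. Let $T_1,T_2$ be independent samples from $\pi_{x'}$, and let $Y_2\supseteq T_2$ be the random set used to draw $T_2$. Factoring over coordinates and using (6),

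$$\sum_y\frac{\bar\nu(y)^2}{\nu(y)}=\mathbb E\prod_{i\in T_1\cap T_2}\ \sum_{a=0}^1\frac{\nu_i(1-a)^2}{\nu_i(a)}\le\mathbb E\,\varepsilon^{-|T_1\cap Y_2|}\le(1+\alpha/\varepsilon)^k\le1+2M^{-5}.$$

By the Cauchy–Schwarz inequality, $\|\bar\nu-\nu\|_1\le\sqrt{2M^{-5}}\le M^{-2}$.

Call a point $y$ *far* if $|p(y)-p(x')|>\frac\theta5|p(x')|$. By Lemma 4.3(b), $x$ is far with probability at most $260M^{-7/2}\le M^{-2}$. By the preceding paragraph, $x^T$ is far with probability at most $2M^{-2}$. If neither is far, then

$$|p(x^T)-p(x)|\le\frac{2\theta/5}{1-\theta/5}\,|p(x)|\le\tfrac\theta2|p(x)|,$$

so (8) does not occur. The error terms add up to $5M^{-2}$. ∎

**Lemma 4.6** *Let $1\le v\le k$.*

*(a) Every point has at most $M^{45v}$ cores of size $v$.*

*(b) With probability at least $1-1/(2M)$ over $x\sim\mu$, every set that is heavy at $x$ contains a core at $x$.*

*(c) Let $B\subseteq\{0,1\}^n$ satisfy $\mu(B)\le M^{-154v^2}$. The probability that $x\sim\mu$ has a core $V$ of size $v$ with $x^V\in B$ is at most $M^{-3}$.*

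**Proof** Part (a) follows from $\sum_V\sigma_x(V)\le2^k\le M$.

For (b), Lemma 4.5 and Markov's inequality show that $\pi_x(\emptyset)\ge3/4$ except with probability $20M^{-2}\le1/(2M)$. Fix such an $x$ and a heavy set $H$. Since $\omega_x(H)>\omega_x(\emptyset)$, the distribution $\pi_x^{Y\cup H}$ gives probability at least $1/2$ to nonempty sets, for every $Y$.

A set $T\subseteq Y\cup H$ with $T\cap H=V$ lies in $Y\cup V$, and $\pi_x^{Y\cup H}(T)\le\pi_x^{Y\cup V}(T)$. Grouping the nonempty sets $T$ according to $V$ and averaging over $Y$ gives

$$\frac12\le1-\pi_x(\emptyset)+\sum_{\emptyset\ne V\subseteq H}\mathbb E_Y\sum_{T\supseteq V}\pi_x^{Y\cup V}(T)=1-\pi_x(\emptyset)+\sum_{\emptyset\ne V\subseteq H}\alpha^{-|V|}\sigma_x(V).$$

The equality holds because $Y\cup V$ has the law of $Y$ conditioned on $V\subseteq Y$. Hence some nonempty $V\subseteq H$ satisfies $\sigma_x(V)\ge2^{-k-2}\alpha^{|V|}\ge M^{-44|V|}$.

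For (c), let $(x,x')$ be an $N$-pair with $N=M^{104v}$, so that $\varepsilon\ge M^{-105v}$. If $|V|=v$, then (6) gives

$$\Pr[x^V\in B\mid x']\le\varepsilon^{-v}\Pr[x\in B\mid x'].$$

Also $\sum_V|\sigma_x(V)-\sigma_{x'}(V)|\le M\|\pi_x-\pi_{x'}\|_1$. We replace $\sigma_x$ by $\sigma_{x'}$ using (7), and then condition on $x'$. This yields

$$\mathbb E\sum_{|V|=v}\sigma_x(V)\,\mathbf 1[x^V\in B]\le\frac{M^4}{\sqrt N}+M\varepsilon^{-v}\mu(B)\le M^{4-52v}+M^{1-49v^2}\le2M^{-48v}.$$

On the event in (c), the sum inside the expectation is at least $M^{-44v}$. That event therefore has probability at most $2M^{-4v}\le M^{-3}$. ∎

### Proof of Theorem 4.1

Call $J$ a *$b$-guard at $x$* if, for every $S$ with $|S|\le b$, there is a set $U\subseteq S\cap J$ such that no subset of $S\setminus U$ is heavy at $x^U$. We prove the following statement by induction on $b=0,\dots,k$.

*For every integer $M$ satisfying (3), with probability at least $1-1/M$ the point $x$ has a $b$-guard of size at most $M^{200^b}$.*

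For $b=0$, take $J=\emptyset$. Let $b\ge1$. For $1\le v\le b$, put $M_v=M^{154v^2}$, and let $B_v$ be the set of points with no $(b-v)$-guard of size at most $M_v^{200^{b-v}}$. The induction hypothesis, applied with $M_v$, gives $\mu(B_v)\le1/M_v$.

By Lemma 4.6, the following both hold except with probability $1/(2M)+kM^{-3}\le1/M$:

- every heavy set at $x$ contains a core;
- every core $V$ of size $v\le b$ satisfies $x^V\notin B_v$.

For each such core $V$, choose a smallest $(b-|V|)$-guard $J_V$ at $x^V$. Let $J$ be the union of the sets $V\cup J_V$.

To see that $J$ is a $b$-guard, let $|S|\le b$. If no subset of $S$ is heavy at $x$, take $U=\emptyset$. Otherwise $S$ contains a core $V$. The guard $J_V$, applied to $S\setminus V$, supplies a set $U'$, and $U=V\cup U'$ has the required property.

Since $v^2\le200^{v-1}$ and $2k\le M$,

$$|J|\le\sum_{v=1}^bM^{45v}\big(v+M^{154v^2\,200^{b-v}}\big)\le2k\,M^{199\cdot200^{b-1}}\le M^{200^b}.$$

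This completes the induction.

Now let $J$ be a $k$-guard, let $|S|\le k$, and take the corresponding $U$. Neither $S\setminus U$ nor $(S\cap J)\setminus U$ is heavy at $x^U$. Thus $p(x^S)$ and $p(x^{S\cap J})$ both lie within $\theta|p(x^U)|$ of $p(x^U)$. Since $2\theta/(1-\theta)\le\eta$, we obtain (4).

If $p$ has zeros, apply the result to $p+t$ along a sequence $t\to0$ for which $p+t$ has none. The cube is finite, so along a subsequence the set of good points and their sets $J$ are constant. Inequality (4) passes to the limit. ∎

## 5 An Algorithm for Classification Reversal

We now prove Theorem 2.1. The algorithm does not compute cores or the set $J$. It branches on a maximal family of disjoint sets, a standard device for hitting set problems, and the existence of $J$ keeps that family small.

For an observation $y$, define

$$c_T(y)=\sum_{V\subseteq T}(-1)^{|T\setminus V|}\Delta(y^V),\qquad\text{so that}\qquad\Delta(y^S)=\sum_{T\subseteq S}c_T(y).\tag{9}$$

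Let $Z(y,r)\subseteq I(r)$ index the tests of $r$ that $y$ fails. Then
$$r(y^S)=\prod_{i\in Z(y,r)}\mathbf 1[i\in S]\prod_{i\in I(r)\setminus Z(y,r)}\big(1-\mathbf 1[i\in S]\big).$$
Expanding the product gives

$$c_T(y)=\sum_{r:\ Z(y,r)\subseteq T\subseteq I(r)}(-1)^{|T\setminus Z(y,r)|}\,w(r)\operatorname{sign}(r).\tag{10}$$

The algorithm first discards every rule with $|Z(x,r)|>k$. This changes no score within distance $k$ of $x$. It then sets $K=\emptyset$ and calls the following procedure with $U=\emptyset$.

EXPLORE$(U)$

1. Put $y=x^U$. Using (10), list the family $\mathcal H(U)$ of all sets $T$ disjoint from $U$ such that $1\le|T|\le k-|U|$ and $|c_T(y)|>2^{-k}|\Delta(y)|$.
2. Greedily choose a maximal collection of pairwise disjoint members of $\mathcal H(U)$. Let $K(U)$ be their union, and add it to $K$.
3. For each $i\in K(U)$, call EXPLORE$(U\cup\{i\})$.

Finally, the algorithm evaluates $F(x^S)$ for all $S\subseteq K$ with $|S|\le k$, and outputs $K$ and the inclusion-minimal reversals among these sets.

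**Proof of Theorem 2.1** We first show that $K$ is always a $k$-kernel. Let $|S|\le k$. Starting from $U=\emptyset$, follow recursive calls that add an element of $S$ for as long as possible. We stop at a set $U\subseteq S\cap K$ for which $K(U)$ is disjoint from $S$.

By maximality, $K(U)$ meets every member of $\mathcal H(U)$. Hence no subset of $S\setminus U$ belongs to $\mathcal H(U)$. With $y=x^U$, equation (9) gives

$$|\Delta(y^V)-\Delta(y)|\le(1-2^{-k})\,|\Delta(y)|\qquad\text{for all }V\subseteq S\setminus U.$$

Thus $F(y^V)=F(y)$, including when $\Delta(y)=0$. Taking $V=S\setminus U$ and $V=(S\cap K)\setminus U$ proves (2), and part 1 follows.

For part 2, put $d=\lceil(2/\rho)\ln(2^{k+1}L/\delta)\rceil$. If a rule $r$ has more than $d$ tests, then

$$\Pr\big[|Z(x,r)|\le k\big]\le2^k\,\mathbb E\,2^{-|Z(x,r)|}\le2^k(1-\rho/2)^d\le\delta/(2L).$$

So all such rules are discarded, except with probability $\delta/2$.

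Let $p$ be the part of the sum (1) coming from rules with at most $d$ tests. This polynomial does not depend on the draw of $x$. Apply Theorem 4.1 to it, with $\eta=4^{-k}/2$ and the least integer $M\ge2/\delta$ satisfying (3). With probability at least $1-\delta$, all the longer rules are discarded and (4) holds for some $J$ with $|J|\le M^{200^k}$. Fix such an $x$. Then $\Delta=p$ within distance $k$ of $x$.

We claim that $J$ meets every member of every family $\mathcal H(U)$. Suppose that $T\in\mathcal H(U)$ is disjoint from $J$, and put $y=x^U$ and $a=\Delta(x^{U\cap J})$. By (4), $|\Delta(y^V)-a|\le\eta|a|$ for all $V\subseteq T$. In particular, $|a|\le2|\Delta(y)|$. The constant $a$ cancels from the alternating sum in (9), so

$$|c_T(y)|\le2^k\eta|a|\le2^{-k}|\Delta(y)|.$$

This contradicts $T\in\mathcal H(U)$ and proves the claim.

Consequently, step 2 selects at most $|J|$ sets, and $|K(U)|\le k|J|$. Both the number of calls and $|K|$ are at most $(1+k|J|)^k$.

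Each call generates and sorts at most $L(d+1)^k$ terms of (10). The final stage examines at most $(1+|K|)^k$ sets, and each requires at most $2^k$ evaluations of $F$ to test minimality. Since $\Lambda\ge2$ and $d\le M\le\Lambda^{O(k)}$, the total number of steps is $L\,\Lambda^{O(k^3200^k)}$. Part 2 follows for a suitable $C$. ∎

## 6 Variants of the Basic Problem

Theorem 2.1 extends to more general data and to several tasks proposed by Bonates and Morais Neto (2014).

**Correlated data.** Suppose that a true observation is drawn from an arbitrary distribution, and that each feature is then misread independently with a probability in $[\rho,1-\rho]$. Conditioning on the true observation shows that Theorem 2.1 holds unchanged. The ensemble may be trained in any way, provided that it is independent of these reading errors.

**Margins.** Suppose that $F(x)\ne0$ and that we require $F(x)\Delta(x^S)\le-\tau$ for a fixed $\tau>0$. The feasible sets are exactly the reversals for the score $\Delta+\tau F(x)$. This score belongs to one of two fixed ensembles, each obtained by adding an empty rule. We apply the theorem to both with $\delta/2$.

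**Other objectives.** Suppose that a reversal of size at most $k$ exists. Every minimum-size reversal is inclusion-minimal, so all of them appear in the output. We can therefore break ties by the final margin, and count exactly how many optimal solutions contain each feature. For nonnegative feature costs, the output also contains a cheapest reversal among those of size at most $k$.

**Several observations.** Consider the following problem.

GROUP CLASSIFICATION REVERSAL
INPUT: An ensemble $F$, observations $y_1,\dots,y_q$, and a positive integer $k$.
TASK: Find a smallest set of at most $k$ features, and values for them, such that imposing these values changes the classification of every $y_j$, or report that none exists.

**Corollary 6.1** *There are an absolute constant $C'$ and a deterministic algorithm that always solves* GROUP CLASSIFICATION REVERSAL. *If $F$ is fixed and each $y_j$ has a $\rho$-smooth law, then with probability at least $1-\delta$ it takes at most $L\,(q\Lambda)^{C'^k}$ steps. The observations need not be independent of one another.*

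**Proof** Compute a $k$-kernel at each $y_j$, and let $K$ be their union. By (2), $K$ is itself a $k$-kernel at every $y_j$. Imposing values on a set $S$ switches a subset of $S$ in each observation. Restricting a solution to $S\cap K$ therefore gives another solution. It suffices to try the at most $(1+2|K|)^k$ assignments to at most $k$ features of $K$. The time bound follows from Theorem 2.1 with $\delta/q$ in place of $\delta$. ∎

## 7 Lower Bounds

We first show that the doubly exponential dependence on $k$ cannot be avoided. In the construction, each modification brings a linear form closer to zero, which makes a much larger set of features with smaller coefficients relevant.

**Theorem 7.1** *For every sufficiently large $k$ divisible by 4, there is an ensemble with at most two tests per rule and size $O(n^2)$, where $2^{2^{k/4}}\le n\le2\cdot2^{2^{k/4}}$, with the following property. For at least one third of all observations, the minimum-size reversals have size at most $k$, there are at least $n^{k/8}$ of them, and their union contains at least $n/6$ features.*

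**Proof** Let $h=k/4$. For $0\le j\le h$, put $P_j=2^{2^j}$ and $s_j=kP_h/P_j$. Then $s_{j-1}=P_{j-1}s_j$ and $s_h=k$. Introduce features with the following coefficients $a_i$:

- $8h$ *top* features with coefficient $s_0$;
- for each $1\le j\le h$ and $1\le u\le P_{j-1}$, a *group* of $2^j+h$ features with coefficient $us_j$;
- $P_h$ *unit* features with coefficient 1.

For large $h$ we have $P_h\le n\le2P_h$. Define

$$A(x)=\sum_ia_ix_i-\Big\lfloor\tfrac12\sum_ia_i\Big\rfloor,\qquad\Delta(x)=1-2A(x)^2.$$

The monomials of $\Delta$ form an ensemble of the required kind. Its decision is $+1$ when $A(x)=0$ and $-1$ otherwise. We consider three events for uniform $x$, as $h\to\infty$.

(i) Each of the values 0 and 1 occurs on at least $h$ top features, in every group, and on at least $P_h/3$ unit features. This has probability $1-o(1)$. Indeed, the probability that some group is constant is at most $\sum_jP_{j-1}2^{1-2^j-h}=O(2^{-h})$, and the other conditions follow from Chebyshev's inequality.

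(ii) $|A(x)|\le hs_0$. Since $s_{j-1}=2s_0/P_{j-1}$,
$$\mathbb EA^2\le1+\sum_ia_i^2\le1+8hs_0^2+4s_0^2\sum_{j=1}^h\frac{2^j+h}{P_{j-1}}+P_h=O(hs_0^2).$$
Hence this event also has probability $1-o(1)$.

(iii) $A(x)$ is at distance at least $h$ from every multiple of $k$. All coefficients other than the unit ones are multiples of $k$. The sum of the unit features modulo $k$ is within $k\cos(\pi/k)^{P_h}=o(1)$ of uniform in total variation. Hence this event has probability at least $1/2-o(1)$.

Fix $x$ in all three events. By (iii), $F(x)=-1$. Switching at most $h$ top features achieves $|A|\le s_0/2$. For $j=1,\dots,h$ in turn, switching at most one feature from a group of level $j$ achieves $|A|\le s_j/2$. At most $2h$ unit features then bring $A$ to zero. This gives a reversal of size at most $k$.

By (iii), a minimum-size reversal contains $a$ unit features for some $h\le a\le k$. They all have the same value in $x$, since otherwise two of them could be dropped. Any $a$ unit features with that value can replace them. The minimum-size reversals therefore cover at least $P_h/3\ge n/6$ features, and their number is at least
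$$\binom{\lceil P_h/3\rceil}{a}\ge\Big(\frac{P_h}{3k}\Big)^h\ge n^{k/8}.\qquad∎$$

It follows that the exponent $C^k$ in the kernel bound cannot be replaced by $2^{o(k)}$. Moreover, suppose that an algorithm lists all minimum-size reversals of size at most $k$ in time $f(k)L^{O(1)}$ on more than two thirds of the observations of every ensemble. Then $f(k)\ge2^{2^{k/4}}$ for all large $k$ divisible by 4. Neither conclusion uses a complexity assumption.

We next show that the form of the rules matters. An *oblique ensemble* is defined as in (1), except that each rule is a linear inequality in the features. Equivalently, it is a threshold network with one hidden layer.

**Proposition 7.2** *Suppose that an algorithm running in time $f(k)$ times a polynomial in the input length decides whether a reversal of size at most $k$ exists, and is correct on at least two thirds of the observations of every oblique ensemble. Then $k$-*CLIQUE *has a randomized fixed-parameter algorithm.*

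**Proof** Take a simple graph with vertex set $\mathbb Z_m$, where $m\ge k\ge2$. Create $k$ blocks of features, each having a group of $m$ features with coefficient $u$ for every $u\in\{1,\dots,m-1\}$. Let $A_j(x)\in[0,m^3)$ be the weighted sum of block $j$, and put

$$\Delta(x)=\frac12-\binom k2+\sum_{i<j}\mathbf 1\big[A_i(x)\bmod m\text{ is adjacent to }A_j(x)\bmod m\big].$$

Each indicator is a function of the integer $A_i+m^3A_j\in[0,m^6)$, so it is a signed sum of at most $m^6$ oblique rules. The score is positive exactly when the $k$ residues form a clique.

For uniform $x$, with probability at least $1-m^22^{-m}$ every group contains a feature of value 0. In that case each block can reach any residue with at most one modification. The graph then has a $k$-clique if and only if $F(x)=+1$ or $x$ has a reversal of size at most $k$. Running the assumed algorithm on $x$ thus decides $k$-CLIQUE with success probability at least $2/3-o(1)$. ∎

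Rule ensembles and threshold networks with one hidden layer are both W[1]-hard to reverse in the worst case. On uniform observations, the former become fixed-parameter tractable, while the latter remain hard under randomized reductions.

## 8 Conclusions

For fixed $k$ and a fixed rate of independent noise, only polylogarithmically many features take part in the minimal reversals of size at most $k$ of most observations. This holds for every weighted rule ensemble on binary features. On those observations, a simple branching algorithm finds these features and solves the reversal problem exactly in nearly linear time.

The guarantee is asymptotic. The constant 200 in Theorem 4.1 makes the bound uninformative at practical sizes, although it plays no role in the algorithm itself, and we have not tested the algorithm experimentally.

Two questions remain. Theorem 7.1 concerns kernels and the listing of solutions, so a single optimal reversal might still be found with a smaller dependence on $k$. We also do not know whether the term $\log_2(n+1)$ can be removed from (3) while keeping the dependence on $d$ polynomial.

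## References

Artelt, A.; Olsen, M.; and Tierney, K. 2026. On the Hardness of Computing Counterfactual and Semifactual Explanations in XAI. arXiv:2601.09455.

Barceló, P.; Monet, M.; Pérez, J.; and Subercaseaux, B. 2020. Model Interpretability through the Lens of Computational Complexity. In *NeurIPS*.

Bassan, S.; Amir, G.; Zehavi, M.; and Katz, G. 2025. What Makes an Ensemble (Un) Interpretable? arXiv:2506.08216.

Blanc, G.; Koch, C.; Lange, J.; and Tan, L.-Y. 2022. A Query-Optimal Algorithm for Finding Counterfactuals. In *ICML*.

Bonates, T. O., and Morais Neto, J. W. V. 2014. Reversing the Classification of Weighted Rule Ensembles. In *ISAIM*.

Chang, F.; Slote, J.; Tseng, C.-K.; Volberg, A.; and Zhang, H. 2026. Estimates for the Boolean Surface Area of Polynomial Threshold Functions. arXiv:2604.08095.

Cui, Z.; Chen, W.; He, Y.; and Chen, Y. 2015. Optimal Action Extraction for Random Forests and Boosted Trees. In *KDD*.

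Diakonikolas, I.; Harsha, P.; Klivans, A.; Meka, R.; Raghavendra, P.; Servedio, R. A.; and Tan, L.-Y. 2010a. Bounding the Average Sensitivity and Noise Sensitivity of Polynomial Threshold Functions. In *STOC*.

Diakonikolas, I.; Servedio, R. A.; Tan, L.-Y.; and Wan, A. 2010b. A Regularity Lemma, and Low-Weight Approximators, for Low-Degree Polynomial Threshold Functions. In *CCC*.

Goemans, M. X., and Williamson, D. P. 1995. Improved Approximation Algorithms for Maximum Cut and Satisfiability Problems Using Semidefinite Programming. *Journal of the ACM* 42(6):1115–1145.

Kabanets, V.; Kane, D. M.; and Lu, Z. 2017. A Polynomial Restriction Lemma with Applications. In *STOC*.

Kane, D. M. 2014. The Correct Exponent for the Gotsman–Linial Conjecture. *Computational Complexity* 23(2):151–175.

Kantchelian, A.; Tygar, J. D.; and Joseph, A. D. 2016. Evasion and Hardening of Tree Ensemble Classifiers. In *ICML*.

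Khouna, A.; Emine, Y.; Ferry, J.; and Vidal, T. 2026. Optimal Counterfactual Search in Tree Ensembles: A Study Across Modeling and Solution Paradigms. arXiv:2605.06561.

Mossel, E.; Niles-Weed, J.; Sun, N.; and Zadik, I. 2022. A Second Moment Proof of the Spread Lemma. arXiv:2209.11347.

OpenAI. 2026. Average Sensitivity of Polynomial Threshold Functions. Preprint, September 25, github.com/openai/math.

Ordyniak, S.; Paesani, G.; Rychlicki, M.; and Szeider, S. 2024. Explaining Decisions in ML Models: A Parameterized Complexity Analysis. arXiv:2407.15780.

Pătraşcu, M., and Williams, R. 2010. On the Possibility of Faster SAT Algorithms. In *SODA*.

Peres, Y. 2004. Noise Stability of Weighted Majority. arXiv:math/0412377.

Spielman, D. A., and Teng, S.-H. 2004. Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time. *Journal of the ACM* 51(3):385–463.
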